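# Rational-Weight Graph Neural Networks Match Weisfeiler–Leman via Ultrametric Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network with sum aggregation can be as discriminating as the Weisfeiler–Leman test on all finite graphs at once. At fixed depth, the known constructions either use generic real weights or assume Schanuel's conjecture. In this paper, we prove unconditionally that rational weights suffice, answering a question of Kojelis and Lutz. We evaluate the same network twice: over an ultrametric ring, where different colours fall into different balls, and over $\mathbb R$, where finitely many digits can be read off. For the sigmoid, tanh and softplus, this gives one network with integer weights and $O(L)$ layers that simulates $L$ rounds on every graph. It uses global sums to count the vertices, and polynomially many bits separate its outputs. We then give purely local networks for exponential activations. With $e^x$, $L+1$ layers separate the colours of round $L$. With $2^x$, a $2$-adic argument achieves this in exactly $L$ layers, and at the graph level in $L+1$.

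## 1. Introduction

The Weisfeiler–Leman (WL) test describes a vertex by a hierarchy: its label, the labels of its neighbours, those of their neighbours, and so on. A graph neural network (GNN) describes the same vertex by a few real numbers. Message passing never separates more vertices than the test, and suitable networks separate just as many (Morris et al., 2019; Xu et al., 2019). In these classical results, the network depends on the size of the graphs. One would prefer a single, finitely described network that works for every graph.

**Why rational weights are an obstacle.** Kojelis and Lutz (2026) ask whether a GNN of constant depth, with only rational weights, can uniformly match the WL test. Each round must be simulated by a constant number of layers. They obtain a positive answer under Schanuel's conjecture, for activations that include the sigmoid, tanh and $e^x$. The conjecture enters naturally. With real weights, one can avoid countably many accidental equalities by a generic choice. With rational weights, the features are specific nested exponentials, and even the irrationality of $e^e$ is unknown.

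Our way around this has a parallel in the adelic networks of Guigon et al. (2026). There, ultrametric coordinates carry hierarchies, real coordinates carry magnitudes, and a real output reads an ultrametric input through a partition into balls, that is, through finitely many digits. We find a similar structure inside an ordinary real GNN. Since its weights are rational, the network can also be evaluated over an ultrametric ring, where a sum of terms of different sizes cannot vanish. We separate the colours there, bound the number of digits needed, and show that the real feature retains these digits.

**Contributions.** All results are unconditional.

- **A separation theorem (Theorem 2, Corollary 1).** For the sigmoid, tanh, softplus, and every bounded non-constant rational function of $e^x$ over $\mathbb Q$, a rational network with $14L+19$ layers simulates $L$ rounds at the vertex and graph levels. It uses global sums to count the vertices, and comes with an explicit gap between distinct outputs.
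- **Purely local networks (Theorem 3).** For $e^x$ and $2^x$, a network with integer weights and no global sums separates the colours of round $L$ after $L+1$ layers.
- **A $2$-adic refinement (Theorem 4).** For $2^x$, the local network also works at the graph level. A variant with scalar features matches the test round for round, as does one with $e^x$ on unlabelled graphs.

Section 6 lists the variants of the question that remain conditional.

## 2. Background

**Ultrametric rings.** For a formal power series $F\in\mathbb R[[T]]$, let $\operatorname{ord}F$ be the exponent of its first non-zero term, with $\operatorname{ord}0=\infty$. Then $2^{-\operatorname{ord}(F-F')}$ is an ultrametric, and a ball consists of the series with prescribed first coefficients. If the non-zero terms of a finite sum have pairwise different orders, the order of the sum is the least of them. The same rule holds for the $2$-adic valuation, extended to the algebraic numbers (Gouvêa, 2020).

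**Size-dependent or real weights.** Aamand et al. (2022) simulate the WL test by small ReLU networks that depend on the order of the graph. Amir et al. (2023) use analytic non-polynomial activations with generic real weights. Bravo et al. (2024) show that one such network, with scalar features, works for all graphs.

**Rational weights.** Khalife and Basu (2023) prove that no fixed network with piecewise polynomial activations separates all rooted trees of depth two. They also separate these trees with activations such as the sigmoid, using the Lindemann–Weierstrass theorem. Rosenbluth and Grohe (2025) reach the power of the WL test with rational ReLU networks that are recurrent, so their running time grows with the graph. Under Schanuel's conjecture, Kojelis and Lutz (2026) match $L$ rounds with $L$ layers, at the vertex and graph levels. We know of no earlier unconditional fixed-depth construction for arbitrary $L$.

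**Polynomials at $e$.** We use one result from transcendence theory. The *length* of a polynomial is the sum of the absolute values of its coefficients.

**Theorem 1** (Nesterenko and Waldschmidt, 1996). *There is an absolute constant $\gamma$ such that every non-zero $P\in\mathbb Z[y]$ of degree at most $d$ and length at most $H$, where $d\ge1$ and $H\ge3$, satisfies*
$$|P(e)|\ge\exp\big(-\gamma d^2(d+\log H)\big).$$

**Related techniques.** Replacing generic numbers by explicit fast-growing ones is the idea of the witness theorem of Blum et al. (1998). Kayal and Saha (2012) bound the order of a power series and then substitute a small number, in their work on sums of square roots. The positional encoding of multisets in Section 5.3 follows Xu et al. (2019).

## 3. Notations

**Graphs and colours.** Fix a number $k\ge1$ of labels. Graphs are finite, non-empty, simple and undirected, and each vertex $v$ has a label $a(v)\in\{1,\dots,k\}$. *Unlabelled* means $k=1$. We write $n$ for the number of vertices and $u\sim v$ for adjacency. The WL colours are
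$$c^0(v)=a(v),\qquad c^{\ell+1}(v)=\big(c^\ell(v),\{\!\{c^\ell(u):u\sim v\}\!\}\big),$$
where double braces denote a multiset.

**Networks.** The input $h^0_v$ is the one-hot vector of $a(v)$. A layer computes
$$h^{\ell+1}_v=\Phi_\ell\Big(h_v^\ell,\ \sum_{u\sim v}h_u^\ell,\ \sum_{u}h_u^\ell\Big).$$
Here $\Phi_\ell$ is a finite feedforward network whose neurons apply either the activation $\sigma$ or the identity to an affine form. The third argument is the *global sum* (Barceló et al., 2020), and a GNN is *local* if it never uses it. A graph-level output is a *pooling* $\sum_v\Psi(h_v)$ of the last features, with $\Psi$ another feedforward network. A GNN is *rational* if all its weights and biases are. Neither they nor the architecture may depend on the graph.

**Matching.** A vertex feature *refines round $L$* if two vertices with equal features, possibly in different graphs, have equal colours $c^L$. It *matches round $L$* if the converse also holds. For a pooling, the same definitions apply with the multiset of colours $c^L$ of the graph.

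For a vertex feature $h$, let $M_v(h)$ be the multiset containing $h_v$ once and $h_u$ twice for each $u\sim v$. Its only element of odd multiplicity is $h_v$. Hence $M_v(h)$ carries exactly the same information as the pair $\big(h_v,\{\!\{h_u:u\sim v\}\!\}\big)$.

**Activations.** For an integer $b\ge1$, call a series $f=\sum_{j\ge1}f_jX^j$ *$b$-arithmetic* if $|f_j|\le b^j$ and $b^jj!\,f_j\in\mathbb Z$ for all $j$.

**Definition 1.** An activation $\sigma$ is *admissible* if there are $b$, $\sigma_\infty\in\mathbb Q$ and $b$-arithmetic series $\kappa,\psi$ such that:

- **(A1)** $\sigma(-w)=\sigma_\infty+\kappa(e^{-w})$ whenever $e^{-w}\le1/(2b)$, and $\operatorname{ord}\kappa\le b$;
- **(A2)** $\sigma(x)=\sigma(0)+\psi(x)$ whenever $|x|\le1/(2b)$;
- **(A3)** for every $r\ge1$, every non-trivial real linear combination of $\psi,\psi',\dots,\psi^{(r-1)}$ has order less than $br$.

## 4. Separation theorem

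We begin with the main result, then build the network and analyse it in each of the two geometries.

> **Theorem 2 (Rational weights suffice).** *Let $\sigma$ be admissible. There is a constant $C=C(\sigma,k)$ such that, for every $L\ge1$, some rational GNN with $14L+19$ layers and width $O(L)$ has the following properties on all graphs.*
>
> 1. *Two vertices have the same output if and only if they have the same colour $c^L$ and their graphs have the same order.*
> 2. *Its pooling matches round $L$.*
> 3. *On graphs of order $n$, distinct vertex outputs, and distinct poolings, differ by at least $\exp\big(-(Cn)^{16L+24}\big)$.*
>
> *Only $L$ layers use the edges, and global sums serve only to compute powers of $n$.*

Fix an integer $C\ge\max(8b^23^k,\ 2\gamma k^2+1)$. For graphs of order $n$, put
$$N=Cn,\qquad D=N^{2L+3},\qquad t=\exp(-D^6),\qquad A_\ell=N^{L+1-\ell}\quad(0\le\ell\le L+1).$$
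We define series in $\mathbb Q[y][[T]]$ by $\varepsilon_\ell=\kappa(T^{A_\ell})$ and
$$
\begin{aligned}
X^0_v&=\kappa\big(y^{a(v)}T^{A_0}\big),\\
X^\ell_v&=\psi\big(X^{\ell-1}_v+\varepsilon_\ell\big)+2\sum_{u\sim v}\psi\big(X^{\ell-1}_u+\varepsilon_\ell\big)\qquad(1\le\ell\le L),\\
X^{L+1}&=\sum_v\psi\big(X_v^L+\varepsilon_{L+1}\big).
\end{aligned}\tag{1}
$$
The real features will be their values at $(y,T)=(e,t)$. A series of level $\ell$ has no constant term and involves only powers of $T^{A_\ell}$. Each round therefore introduces an $N$-th root of the previous variable. The next lemma shows that this prevents cancellation.

**Lemma 1 (Separation of multisets).** *Let $X_1,\dots,X_r\in\mathbb R[[T^A]]$ have no constant term, with $\operatorname{ord}(X_i-X_j)\le\delta<\infty$ for $i\ne j$. Let $c_1,\dots,c_r$ be non-zero reals, and let $\varepsilon\in\mathbb R[[T]]$ have order $\alpha\ge1$ with $br\alpha\le A$. Then*
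$$\operatorname{ord}\sum_{j=1}^rc_j\,\psi(X_j+\varepsilon)\le(r-1)\delta+A.$$

*Proof.* Let $p_m=\sum_jc_jX_j^m$ for $m\ge0$, and let $\mu=\min_{m<r}\operatorname{ord}p_m$. The series
$$\sum_jc_j\prod_{i\ne1}(X_j-X_i)=c_1\prod_{i\neq1}(X_1-X_i)$$
is a combination of $p_0,\dots,p_{r-1}$ with coefficients in $\mathbb R[[T]]$. Thus $\mu\le(r-1)\delta$.

All non-leading coefficients of the polynomial $\prod_j(Y-X_j)$ have positive order. For $m\ge r$, they express $p_m$ as a combination of $p_{m-r},\dots,p_{m-1}$. By induction, $\operatorname{ord}p_m>\mu$ for all $m\ge r$.

Taylor's formula gives
$$\sum_jc_j\psi(X_j+\varepsilon)=\sum_{i\ge0}B_i\frac{\varepsilon^i}{i!},\qquad B_i=\sum_{m\ge0}\psi^{(i+m)}(0)\frac{p_m}{m!}\in\mathbb R[[T^A]].$$
Every $B_i$ has order at least $\mu$. Let $\pi_m$ be the coefficient of $T^\mu$ in $p_m$, and let $g=\sum_{m<r}\pi_m\psi^{(m)}/m!$. The coefficient of $T^\mu$ in $B_i$ is $g^{(i)}(0)$. Some $\pi_m$ is non-zero, so (A3) gives $i_0<br$ with $\operatorname{ord}B_{i_0}=\mu$.

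The terms with $i>i_0$ have order greater than $\mu+i_0\alpha$. A non-zero term with $i\le i_0$ has order congruent to $i\alpha$ modulo $A$. Since $0\le i\alpha<A$, these orders are pairwise different. The whole sum therefore has order at most $\mu+i_0\alpha\le(r-1)\delta+A$. ∎

**Proposition 1 (The ultrametric part).** *Set $y=e$ and consider graphs of order $n$. For $0\le\ell\le L$, vertices with the same colour $c^\ell$ have the same series $X^\ell$. For vertices with different colours $c^\ell$, the difference of the two series has order at most $N^{L+2+\ell}$. The same statements hold at level $\ell=L+1$, for graphs and their multisets of colours $c^L$.*

*Proof.* The first statement follows from (1) by induction. We prove the second by induction as well.

Let $m_0=\operatorname{ord}\kappa$. The first term of $X_v^0$ is $\kappa_{m_0}e^{m_0a(v)}T^{m_0A_0}$. Different labels thus give a difference of order $m_0A_0\le N^{L+2}$.

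Let $1\le\ell\le L$, and let $v,v'$ have different colours $c^\ell$. By induction, $X^{\ell-1}$ determines $c^{\ell-1}$, so $M_v(X^{\ell-1})\ne M_{v'}(X^{\ell-1})$. After cancelling common elements,
$$X_v^\ell-X_{v'}^\ell=\sum_{j=1}^rc_j\,\psi(X_j+\varepsilon_\ell),$$
where $1\le r\le2n$, the $c_j$ are non-zero integers, and the $X_j$ are distinct series of level $\ell-1$. Lemma 1 applies with $A=A_{\ell-1}$ and $\alpha=m_0A_\ell$, because
$$br\alpha\le2b^2nA_\ell\le NA_\ell=A.$$
The order of the difference is therefore at most
$$(2n-1)N^{L+1+\ell}+N^{L+1}\le N^{L+2+\ell}.$$
At level $L+1$, apply the same argument to the multisets $\{\!\{X_v^L\}\!\}$ of the two graphs. ∎

Different colours thus lie in different balls of radius $2^{-D-1}$. To read these balls over $\mathbb R$, we need to control the coefficients.

**Lemma 2 (Coefficients).** *Every series $X^\ell$ in (1) has the following properties (proof in Appendix A).*

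1. *It converges on $\{|y|\le3,\ |T|\le1/D\}\subset\mathbb C^2$, with modulus at most $1/2$. On this set, all arguments of $\kappa$ and $\psi$ in (1) have modulus at most $1/(2b)$.*
2. *Its coefficient of $T^m$ has degree at most $km$ in $y$, and lies in $\mathbb Z[y]$ after multiplication by $b^{(L+2)m}m!$.*

**Proposition 2 (The real part).** *Let $\Delta(y,T)$ be the difference of two series of the same level, from graphs of order $n$. If $\operatorname{ord}\Delta(e,T)\le D$, then $|\Delta(e,t)|\ge\exp(-D^8)$.*

*Proof.* Write $\Delta=\sum_j\Delta_j(y)T^j$ and let $m=\operatorname{ord}\Delta(e,T)$. By Lemma 2 and Cauchy's inequality, $|\Delta_j(y)|\le D^j$ for $|y|\le3$. The coefficient of $y^i$ in $\Delta_m$ is then at most $3^{-i}D^m$ in modulus, so $\Delta_m$ has length at most $2D^m$.

Put $\Lambda=b^{(L+2)m}m!\le D^{2D}$. The polynomial $\Lambda\Delta_m\in\mathbb Z[y]$ is non-zero, of degree at most $kD$ and length at most $2D^{3D}\le\exp(D^2)$. By Theorem 1 and the choice of $C$,
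$$|\Delta_m(e)|\ge\Lambda^{-1}\exp\big(-\gamma k^2D^2(kD+D^2)\big)\ge\exp\big(-(2\gamma k^2+1)D^4\big)\ge\exp(-D^5).$$
The later terms satisfy
$$\sum_{j>m}|\Delta_j(e)|\,t^j\le2(Dt)^{m+1}\le t^m\exp(D^2-D^6)\le\tfrac12t^m\exp(-D^5).$$
Hence $|\Delta(e,t)|\ge\frac12\exp(-D^5-D^7)\ge\exp(-D^8)$. ∎

*Proof of Theorem 2.* Let $x^\ell$ denote the value of $X^\ell$ at $(e,t)$. We first check that a fixed rational network computes these values.

The global sum of the inputs gives $n$ at every vertex, and the global sum of $n^j$ is $n^{j+1}$. After $13L+19$ layers, every vertex can therefore hold $a(v)$, $n$, and the numbers
$$w_\ell=D^6A_\ell=(Cn)^{13L+19-\ell}\qquad(0\le\ell\le L+1).$$
By (A1) and Lemma 2,
$$x^0_v=\sigma\big(a(v)-w_0\big)-\sigma_\infty,\qquad\varepsilon_\ell(t)=\sigma(-w_\ell)-\sigma_\infty.$$
By (A2) and Lemma 2, each value $\psi(x)$ in (1) equals $\sigma(x)-\sigma(0)$, a difference of two neurons. The last of these layers can thus also compute the first message $\psi(x_v^0+\varepsilon_1(t))$.

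Each of the next $L$ layers sums the messages of the neighbours, obtains $x_v^\ell$, and computes the next message. The vertex output is $(n,x_v^L)$. The pooling is the sum of the vectors $\big(1,\psi(x_v^L+\varepsilon_{L+1}(t))\big)$, which equals $(n,x^{L+1})$.

The first coordinate separates graphs of different orders. For equal orders, all three claims follow from Propositions 1 and 2. ∎

**Remark 1 (Unlabelled graphs).** For $k=1$, one may omit the factor $y^{a(v)}$ in (1). Then $\Lambda\Delta_m$ is a non-zero integer, and the proof uses no transcendence theory.

## 5. Architecture

### 5.1 A first explicit network

> **Corollary 1.** *Theorem 2 holds for softplus, and for every bounded non-constant activation $\sigma(x)=R(e^x)$ with $R\in\mathbb Q(X)$. For the sigmoid, tanh and softplus, all weights are integers.*

*Proof.* These activations are admissible by Appendix B. The only weight in the construction that may fail to be an integer is $\sigma_\infty$, which is $0$ or $-1$ in the three named cases. ∎

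For tanh, the network reads
$$x_v^0=1-\tanh\big(w_0-a(v)\big),\qquad\epsilon_\ell=1-\tanh w_\ell,$$
$$x_v^\ell=\tanh\big(x_v^{\ell-1}+\epsilon_\ell\big)+2\sum_{u\sim v}\tanh\big(x_u^{\ell-1}+\epsilon_\ell\big).$$
This is a scalar GNN with $L$ layers, preceded by a module that computes its biases from $n$.

### 5.2 Analysis

The roots of trees with $n$ vertices have at least one colour $c^2$ for each partition of $n-1$, hence $\exp(\Omega(\sqrt n))$ colours. Counting, in the spirit of Khalife and Basu (2023), gives two consequences.

- *Global sums alone are not enough.* A fixed rational ReLU network, even with global sums, has outputs of size $n^{O(1)}$ with a fixed denominator. It takes only $n^{O(1)}$ values, so it cannot refine round $2$.
- *Polynomial precision is necessary.* For a Lipschitz activation, the outputs lie in a cube of side $n^{O(1)}$ and fixed dimension. Two colours must then receive outputs within $\exp(-\Omega(\sqrt n))$ of each other. For fixed $L\ge2$, the gap in Theorem 2 is thus optimal up to the exponent of $n$.

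### 5.3 Growth instead of counting

The network above uses $n$ to bound multiplicities. With a fast-growing activation, a bound computed by each sender is enough. Let $\sigma(x)=\beta^x$ with $\beta\in\{2,e\}$, and let $E(s)=\sigma(\sigma(2s))$. This function is increasing, and for $s\ge0$,
$$E(s)\ge\max(2,s),\qquad E(s+1)=E(s)^{\beta^2}\ge2E(s)^2+1.\tag{2}$$

**Definition 2.** A scalar vertex feature $h$, defined on all graphs, is *spread* if:

- **(S1)** $h_u\ge1+\deg v$ whenever $u=v$ or $u\sim v$;
- **(S2)** any two of its values $z<z^*$, in any graphs, satisfy $z^*\ge2z^2+1$.

**Lemma 3.** *Let $h$ be spread.*

1. *Let $M\ne M'$ be non-empty finite multisets of values of $h$, each of size at most twice its least element. Then their sums differ by at least $1$.*
2. *The feature*
$$h'_v=E\Big(h_v+2\sum_{u\sim v}h_u\Big)\tag{3}$$
*is spread, and $h'_v=h'_{v'}$ if and only if $M_v(h)=M_{v'}(h)$.*

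*Proof.* (1) Let $z^*$ be the largest value whose two multiplicities differ, and say that it is more frequent in $M$. If $M'$ has no element below $z^*$, the difference of the sums is at least $z^*\ge1$. Otherwise, let $z$ be the largest such element. The difference is then at least $z^*-|M'|z\ge z^*-2z^2\ge1$.

(2) The multiset $M_v(h)$ has size $1+2\deg v$, so (S1) allows us to apply (1). Different multisets thus give arguments of $E$ at least $1$ apart. This proves the equivalence, and (S2) follows from inequality (2). Property (S1) holds because $h'_v\ge h_v$. ∎

The layer (3) therefore performs one exact round of refinement, and it can be repeated. It remains to produce a first spread feature. For non-negative integers $m_0,\dots,m_r$, let
$$\langle m_0,\dots,m_r\rangle=\sum_{i=0}^r\sigma(i+m_0+\dots+m_i).$$
This code is at least $1+\sum_im_i$. Its exponents increase strictly and determine the tuple. Since $\beta^m-\sum_{0\le i<m}\beta^i\ge1$, different tuples have codes at least $1$ apart. Below, $n_i(v)$ is the number of neighbours of $v$ with label $i$.

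> **Theorem 3 (Local networks).** *For $\sigma(x)=e^x$ or $2^x$, there is a local network with integer weights, whose layers are identical from the third on, such that $h^{L+1}$ refines round $L$ for every $L\ge1$.*

*Proof.* The first layer is affine and outputs $(a(v),n_1(v),\dots,n_k(v))$, which is equivalent to $c^1(v)$. The second obtains $B_v=\sum_{u\sim v}\deg u$ by aggregation, and outputs
$$h^2_v=E\big(\langle a(v),n_1(v),\dots,n_k(v),B_v\rangle\big).$$
This feature refines round $1$. It is at least $1+\deg v+B_v$, which gives (S1), and (S2) follows from (2). All later layers are given by (3), and Lemma 3 completes the induction. ∎

**Remark 2.** If the first layer may use one global sum, replace $B_v$ by $n$. All features from the second layer on then exceed $n$. By Lemma 3(1), the pooling $\sum_vh_v^{L+1}$ refines round $L$.

### 5.4 A second completion

Growth fails when a sender has no bound on the multiplicities. This happens in the pooling of a local network, and in the second round. For $2^x$, the $2$-adic valuation covers both cases, through the following classical fact.

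**Lemma 4.** *The numbers $2^{2^{-j}}$, for integers $j\ge1$, are linearly independent over $\mathbb Q$.*

*Proof.* A non-zero rational multiple of $2^{2^{-j}}$ has $2$-adic valuation in $2^{-j}+\mathbb Z$. The terms of a non-trivial combination thus have pairwise different valuations, so their sum is non-zero. ∎

> **Theorem 4.**
>
> 1. *For $\sigma(x)=2^x$ and the local network of Theorem 3, the pooling $\sum_v\sigma(\sigma(-h_v^{L+1}))$ refines round $L$.*
> 2. *For $2^x$ on labelled graphs, and for $e^x$ on unlabelled graphs, there is a local network with integer weights and scalar features such that $h^L$ matches round $L$ for every $L\ge1$. Its layers are identical from the third on.*

*Proof.* (1) The features $h_v^{L+1}$ are positive integers. By Lemma 4, the pooling determines their multiset, and hence the multiset of colours $c^L$.

(2) For $\beta=2$, let $j(v)=\langle a(v),n_1(v),\dots,n_k(v)\rangle$ and
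$$h^1_v=\sigma\big(\sigma(j(v))+\sigma(-j(v))\big)=2^{2^{j(v)}}\cdot2^{2^{-j(v)}}.$$
For $\beta=e$, let $h_v^1=e^{\deg v}$. In both cases $h^1$ matches round $1$, and $h_v^1\ge1+\deg v$.

Put $s_v=h_v^1+2\sum_{u\sim v}h_u^1$. Let $s\le s^*$ be its values at two vertices with different colours $c^2$. We bound $s^*-s$ from below.

- For $\beta=2$, it is non-zero by Lemma 4. It is an algebraic integer of degree at most $2^J\le\log_2s^*$, where $J$ is the largest code involved. Its conjugates have modulus at most $2s^*$, and their product is a non-zero integer. Hence $s^*-s\ge(2s^*)^{-\log_2s^*}$.
- For $\beta=e$, it is the value at $e$ of a non-zero integer polynomial of degree at most $\log s^*$ and length at most $2s^*$. Theorem 1 applies.

In both cases $s^*-s\ge\exp\big(-O((1+\log s^*)^3)\big)$. Since $s\ge1$, either $s^*-s\ge1$ or $s^*\le2s$. So there is an absolute integer $C_0\ge2$ with $s^*-s\ge\beta^{-C_0s}$. By convexity,
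$$\beta^{C_0s^*}-\beta^{C_0s}\ge C_0(\log\beta)\,\beta^{C_0s}(s^*-s)\ge1.$$
The feature $h^2_v=E(\sigma(C_0s_v))$ therefore matches round $2$ and satisfies (S2). It satisfies (S1) because $h^2_u\ge s_u\ge h^1_v$ whenever $u=v$ or $u\sim v$. We continue with the layer (3) and apply Lemma 3. ∎

## 6. Discussion and Perspectives

**Scope.** These are results about expressivity. The networks of Theorem 2 need polynomially many bits for fixed $L$, with a large exponent. The local networks have features of tower size. Nothing here suggests that training would find either.

**What remains conditional.** Theorems 3 and 4 settle the existence question for local networks with sum aggregation, at the vertex and graph levels. They do not recover every statement that Kojelis and Lutz (2026) derive from Schanuel's conjecture. For the sigmoid and tanh, we use global sums and $O(L)$ layers rather than $L$. For $e^x$, we use one additional layer on labelled graphs, and one count of the vertices at the graph level.

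**Toward local networks with bounded activations.** The proof of Proposition 2 needs all vertices to express their features in one common small number $t$. A local network can compute small numbers from walk counts, but these vary between neighbours. Whether such numbers can replace $t$ without new results in transcendence theory is the main question left open.

## Appendix A. Coefficient estimates

*Proof of Lemma 2.* (1) A $b$-arithmetic series $f$ converges for $|z|<1/b$, and $|f(z)|\le2b|z|$ for $|z|\le1/(2b)$. On the given set, the arguments of $\kappa$ have modulus at most $3^k/D\le1/(2b)$. So $|X_v^0|$ and $|\varepsilon_\ell|$ are at most $2b3^k/D\le N/D$.

Suppose that the series of level $\ell-1$ are bounded by $N^\ell/D$, where $1\le\ell\le L+1$. The arguments of $\psi$ at level $\ell$ are then bounded by $2N^\ell/D\le1/(2b)$. The coefficients in (1) add up to at most $2n$, so
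$$|X^\ell|\le2n\cdot2b\cdot2N^\ell/D\le N^{\ell+1}/D\le1/2.$$

(2) The series whose coefficient of $T^m$ has degree at most $km$ for all $m$ form a ring. This ring contains $y^{a(v)}T^{A_0}$ and is closed under substituting elements without constant term into $\kappa$ or $\psi$. This gives the degree bound.

For the denominators we use the ring of Hurwitz series
$$\mathcal H=\Big\{\sum_mP_m(y)\,T^m/m!\ :\ P_m\in\mathbb Z[y]\Big\},$$
which is closed under differentiation and integration in $T$. Let $F\in\mathcal H$ have no constant term. Then $F^j/j!\in\mathcal H$ for all $j$, by induction, because its derivative is $F'F^{j-1}/(j-1)!$.

Moreover, $F(y,bT)=b\widetilde F$ for some $\widetilde F\in\mathcal H$ without constant term. For a $b$-arithmetic series $f$, it follows that
$$f\big(F(y,bT)\big)=\sum_{j\ge1}\big(b^jj!\,f_j\big)\,\widetilde F^j/j!\ \in\mathcal H.$$
Induction on the level gives $X^\ell(y,b^{\ell+1}T)\in\mathcal H$. Since $\ell+1\le L+2$, the claim follows. ∎

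## Appendix B. Admissible activations

The conditions of Definition 1 persist when $b$ is replaced by a multiple. The bound $|f_j|\le b^j$ holds for large $b$ whenever $f$ has a positive radius of convergence. It therefore suffices to check the denominators and (A3).

**Rational functions of $e^x$.** Write $R=P/Q$ with coprime $P,Q\in\mathbb Z[X]$. Since $\sigma$ is bounded and non-constant, $Q$ has no zero in $[0,\infty)$, and $d=\deg Q\ge\max(1,\deg P)$.

Take $\sigma_\infty=R(0)$ and $\kappa=R-R(0)\ne0$. Then $Q(0)^{j+1}\kappa_j\in\mathbb Z$, which gives (A1).

Take $\psi(x)=R(e^x)-R(1)$, and let $\theta=X\,\mathrm d/\mathrm dX$. By induction,
$$\theta^jR=P_j/Q^{j+1},\qquad P_j\in\mathbb Z[X],\qquad\deg P_j\le(j+1)d.$$
Thus $j!\,\psi_j=P_j(1)/Q(1)^{j+1}$, which gives (A2).

For (A3), choose a complex root of $Q$. It is non-zero, so each application of $\theta$ raises the order of the pole there by exactly one. A non-trivial combination of $R-R(1),\theta R,\dots,\theta^{r-1}R$ is therefore a non-zero rational function. Its numerator over $Q^r$ has degree at most $rd$, so it vanishes at $X=1$ to order at most $rd$. Substituting $X=e^x$ preserves this order, and any $b>d$ suffices.

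The sigmoid is the case $R=X/(1+X)$, and tanh is the case $R=(X^2-1)/(X^2+1)$.

**Softplus.** For $\sigma(x)=\log(1+e^x)$, take $\sigma_\infty=0$, $\kappa=\log(1+X)$ and $\psi=\sigma-\log2$. Then $j!\,\kappa_j\in\mathbb Z$. Since $\psi'$ is the sigmoid, $2^jj!\,\psi_j\in\mathbb Z$.

Let $g$ be a non-trivial combination of $\psi,\dots,\psi^{(r-1)}$. Then $g'$ is a non-trivial combination of the sigmoid and its first $r-1$ derivatives. The pole argument above gives $\operatorname{ord}g'\le r$. Hence $\operatorname{ord}g\le r+1<3r$, which proves (A3).
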